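\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{kam}{Theorem A}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathbf{n}}
\allowdisplaybreaks

\begin{document}

\title{Global Nash Equilibrium Seeking with Prescribed Update Rates for Diagonally Dominant Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
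This paper studies model-free Nash equilibrium seeking in diagonally dominant games with scalar actions and Lipschitz payoff gradients. For quadratic games, Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar proved that bounded extremum seeking converges locally to a residual set, which shrinks only as the bound on the update rates grows. We retune their law and add a limiter that is idle near the equilibrium. For any prescribed bounds on the update rates, and with a sufficiently small game-dependent gain parameter, the actions approach a residual set from every initial condition, first linearly and then exponentially in time. If the frequency ratios are Diophantine, the residual has the exact order $1/\omega$ in the probing frequency $\omega$, while the rate bounds and the convergence rate do not depend on $\omega$. If the frequencies and gains also grow exponentially at a small common rate, convergence is global, exponential and exact. The proof uses KAM theory to show that the probing of the other players causes no bias. Two quadratic duopolies show that neither the limiter nor nonresonance can be dropped.
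\end{abstract}

\section{Introduction}

In a noncooperative game, the payoff of each player depends on decisions that are partly in the hands of others. A \textit{Nash equilibrium} is a profile of actions from which nobody gains by deviating alone \cite{Nash,BO}. When the payoff functions are unknown, the players must find such a profile from the payoffs that they measure. When their actions are prices or actuator positions, they must also respect limits on how fast the actions may change.

\textit{Extremum seeking} (ES) \cite{KW} addresses the first requirement by sinusoidal probing. It was applied to Nash equilibrium seeking (NES) in \cite{FKB,SJS}, and later to monotone games \cite{KG}, fixed-time convergence \cite{PKB} and adaptive probing amplitudes \cite{Zahedi}. The second requirement motivates ES with \textit{bounded update rates} \cite{SK}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} studied its game version
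\begin{equation}\label{eq:old}
\dot\theta_i=\sqrt{\alpha_i\omega_i}\,\cos\bigl(\omega_it-k_iJ_i(\theta)\bigr),\qquad \omega_i=a_i\Omega ,
\end{equation}
where $\theta_i$ and $J_i$ are the action and the payoff of player $i$. Their main theorem concerns strictly diagonally dominant quadratic games, fixed gains $\alpha_i,k_i$ and distinct rational $a_i$. For large $\Omega$ and initial actions close to the equilibrium, it gives exponential convergence to a residual set. The size of that set is written there as $\mathcal O(1/\Omega)$ and described as a quantity that vanishes as $\Omega\to\infty$. In this limit the bound $\sqrt{\alpha_i\omega_i}$ on the update rate tends to infinity.

Lie-bracket averaging \cite{DSEJ} yields semi-global practical stability in the same limit. The recent two-player analysis of \eqref{eq:old} in \cite{Ratto} is also semi-global, with finite-horizon errors of order $\omega_i^{-1/2}$. More is known for a single objective. Global practical stability is proved in \cite{AP}. Exact convergence is obtained in \cite{GZE,AT} with vanishing oscillations, and in \cite{YDK} with growing gains and chirped probing.

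Games present an additional obstacle. Let the update rates in \eqref{eq:old} be of size $U$ and the convergence rate of size $\alpha_ik_i$. The probing of player $j$ then modulates the phase of player $i$ by an amount of order $(\alpha_ik_i/U)\,\partial J_i/\partial\theta_j$. For a common objective this amount vanishes at the optimum. At a Nash equilibrium it generally does not, and raising the frequency does not reduce it. Hence, if both $U$ and the convergence rate are kept fixed, averaging to any finite order leaves an error that does not tend to zero.

In this paper, we show that the effect of this modulation cancels exactly when the frequency ratios are Diophantine. We also add to \eqref{eq:old} a limiter, driven by the player's own payoff, which acts only far from the equilibrium. For diagonally dominant games with Lipschitz payoff gradients, not necessarily quadratic, and for any prescribed bounds $|\dot\theta_i|\le U_i$, Theorem~\ref{thm:main} provides a game-dependent tuning with the following properties.
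\begin{enumerate}[label=(\roman*)]
\item For any distinct frequency ratios, the actions converge to a residual set \textit{globally}. The time needed to reach the region of exponential decay is at most linear in the initial error, which is the best order possible with bounded rates.
\item For Diophantine ratios, the residual is of order $1/\omega$, where $\omega$ is the frequency scale. Neither $U_i$ nor the convergence rate depends on $\omega$.
\item For Diophantine ratios, with frequencies and gains growing exponentially at a small common rate, the actions converge globally and exponentially to the equilibrium itself, under the same bounds $U_i$.
\end{enumerate}
To our knowledge, none of these properties has been established for laws of the type \eqref{eq:old} in games. For the unmodified law with the tuning of \cite{ROKB}, we obtain a region of attraction of radius proportional to $\sqrt\Omega$, and this order cannot be improved in general. The residual for that tuning has the exact order $\Omega^{-1/2}$. Thus the symbol $\mathcal O(1/\Omega)$ in \cite{ROKB} cannot be read as an order of magnitude, whereas the tuning in (ii) does achieve this order.

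Several ingredients are borrowed. The cosine law is due to \cite{SK}, and the use of growing gains and frequencies follows \cite{YDK}. Normalization of the gain by the size of a measured signal is a familiar device; see \cite{GE} for a recent Lie-bracket version. We use the KAM theorem with a modifying term \cite{Moser,Poschel}. Removing that term by means of the rotation vector is a classical argument in dynamics; see \cite{Kar} for a general result of this kind.

Section~\ref{sec:problem} describes the class of games and Section~\ref{sec:law} the seeking law. Section~\ref{sec:approx} approximates the closed loop far from the equilibrium and near it. The main theorem is stated and proved in Section~\ref{sec:stab}. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:conc} concludes. The Appendix records the KAM theorem that we use.

\section{Problem Formulation}\label{sec:problem}

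There are $N\ge2$ players. Player $i$ chooses $\theta_i\in\R$, wishes to maximize $J_i:\R^N\to\R$, and measures only $y_i(t)=J_i(\theta(t))$, without noise. We write $\partial_j=\partial/\partial\theta_j$ and denote the pseudo-gradient by $F=(\partial_1J_1,\dots,\partial_NJ_N)^\top$. Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm.

\begin{assum}\label{as:lip}
Each $J_i$ is continuously differentiable and $\nabla J_i$ is globally Lipschitz.
\end{assum}

\begin{assum}\label{as:dom}
There are $\theta^*\in\R^N$ and $\mu>0$ such that
\begin{equation}\label{eq:dom}
\sgn(x_i)\,\partial_iJ_i(\theta^*+x)\le-\mu\|x\|\qquad\text{whenever } |x_i|=\|x\|>0 .
\end{equation}
\end{assum}

Taking $x$ along the coordinate axes shows that $\theta^*$ is a Nash equilibrium and that $F(\theta^*)=0$. There is no other equilibrium, since \eqref{eq:dom} excludes other zeros of $F$. We denote the error by $x=\theta-\theta^*$.

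Assumption~\ref{as:dom} is a weak form of diagonal dominance. Under Assumption~\ref{as:lip}, it holds for all $C^2$ payoffs with
\begin{equation}\label{eq:sdd}
\partial_i\partial_iJ_i+\sum_{j\ne i}|\partial_j\partial_iJ_i|\le-\mu\quad\text{on }\R^N,\qquad i=1,\dots,N .
\end{equation}
Indeed, $\theta\mapsto\theta+sF(\theta)$ is then a contraction for small $s>0$. Its fixed point is $\theta^*$, and \eqref{eq:dom} follows by integrating $DF$ along the segment from $\theta^*$ to $\theta^*+x$. For quadratic payoffs, \eqref{eq:sdd} is the hypothesis of \cite{ROKB,FKB}. No smallness is required of the externalities $\partial_jJ_i(\theta^*)$, $j\neq i$.

\section{Nash Equilibrium Seeking with Prescribed Update Rates}\label{sec:law}

Let $U_i>0$ be the prescribed rate bounds, and let $\ell_i>0$ be arbitrary weights. The frequency scale and the associated clock are
\[
\omega(t)=\omega_0\ee^{\lambda t},\qquad \tau(t)=\int_0^t\omega(s)\,ds,\qquad \omega_0\ge1,\quad\lambda\ge0 .
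\]
Constant frequencies correspond to $\lambda=0$. Player $i$ applies
\begin{equation}\label{eq:law}
\dot\theta_i=U_i\cos\phi_i,\qquad \phi_i(t)=a_i\tau(t)-\psi_i(t),
\end{equation}
so that $|\dot\theta_i|\le U_i$ at all times.

The phase $\psi_i$ involves an integer $P\ge1$, a threshold $\epsilon\in(0,1]$ and a gain parameter $\delta\in(0,1]$. Define $t_{i,n}$ by $a_i\tau(t_{i,n})=2\pi Pn$ for $n\ge0$. We call $W_{i,n}=[t_{i,n},t_{i,n+1}]$ the $n$th \textit{window} of player $i$. Starting from an arbitrary $\psi_i(0)$, set
\begin{align}
\psi_i(t)&=\psi_i(t_{i,n})+\sat_\epsilon\bigl(\kappa_{i,n}\,[y_i(t)-y_i(t_{i,n})]\bigr),\qquad t\in W_{i,n},\label{eq:psi}\\
\kappa_{i,n}&=\min\Bigl\{\delta\ell_i\,\omega(t_{i,n}),\ \frac{\epsilon^2}{S_{i,n-1}}\Bigr\},\qquad
S_{i,n}=\max_{t\in W_{i,n}}|y_i(t)-y_i(t_{i,n})| .\label{eq:kappa}
\end{align}
Here $\sat_\epsilon$ is the projection onto $[-\epsilon,\epsilon]$, $S_{i,-1}=0$, and $\epsilon^2/0=\infty$. The law uses values of the player's own payoff and no derivatives. Between consecutive window endpoints, the closed loop is an ordinary differential equation for $\theta$ with a bounded, locally Lipschitz right-hand side. Solutions are therefore unique and exist for all $t\geq0$.

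We say that the limiter is \textit{idle} when, for every player, $\kappa_{i,n}=\delta\ell_i\omega(t_{i,n})$ and the saturation does not alter its argument. If $\lambda=0$ and $\psi_i(0)=\delta\ell_i\omega_0y_i(0)$, then, for as long as the limiter stays idle, \eqref{eq:law}--\eqref{eq:kappa} is exactly \eqref{eq:old} with
\begin{equation}\label{eq:tuning}
\Omega=\omega_0,\qquad \alpha_i=U_i^2/\omega_i,\qquad k_i=\delta\ell_i\Omega .
\end{equation}

\begin{assum}\label{as:freq}
The vector $a=(a_1,\dots,a_N)$ satisfies $\|a-a^\circ\|\le\delta$, where the nominal vector $a^\circ$ has distinct positive entries.
\end{assum}

The vector $a^\circ$ is \textit{Diophantine} if there are $\gamma,\nu>0$ such that
\begin{equation}\label{eq:dio}
|\nn\cdot a^\circ|\ge\gamma|\nn|_1^{-\nu}\qquad\text{for all }\nn\in\mathbb Z^N\setminus\{0\},
\end{equation}
where $|\nn|_1$ is the sum of the moduli of the entries. Almost every vector is Diophantine. An explicit example is $a^\circ_i=2^{(i-1)/N}$, since $\nn\cdot a^\circ$ is then a nonzero algebraic integer whose conjugates are $\mathcal O(|\nn|_1)$. The choice of frequencies enters our estimates through
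\begin{equation}\label{eq:sigma}
\sigma=\begin{cases}\|a-a^\circ\|&\text{if $a^\circ$ is Diophantine},\\ \delta&\text{otherwise}.\end{cases}
\end{equation}
Thus $\sigma\le\delta$ always, and $\sigma=0$ when the players use a Diophantine vector exactly.

\section{Approximations of the Closed Loop}\label{sec:approx}

By the \textit{data} we mean the game, $U$, $\ell$ and $a^\circ$. The letter $C$ denotes positive constants that depend only on the data, and $C_P$ denotes constants that may also depend on $P$. They may change from line to line. They never depend on $\epsilon,\delta,\omega_0,\lambda,a$, on the number $r$ introduced below, or on the initial conditions. In this section Assumptions~\ref{as:lip}, \ref{as:dom} and \ref{as:freq} hold, $\lambda\le\delta$, and $\delta$ is so small that $a_i$ and $|a_i-a_j|$ are at least half of their nominal values.

Put $\rho=1/\omega\le1$. Then $d\theta_i/d\tau=\rho U_i\cos\phi_i$ and $\omega=\omega_0+\lambda\tau$. Consequently, if $t$ and $t'$ lie in the union of two consecutive windows of one player,
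\begin{equation}\label{eq:slow}
\Bigl|\frac{\rho(t')}{\rho(t)}-1\Bigr|\le C_P\,\delta\rho(t),\qquad \|\theta(t')-\theta(t)\|\le C_P\,\rho(t).
\end{equation}
We also use an elementary property of the maximum norm. If $z(\cdot)$ is locally Lipschitz, then for almost every $t$,
\begin{equation}\label{eq:max}
\tfrac{d}{dt}\|z\|=\sgn(z_i)\,\dot z_i\qquad\text{for every $i$ with }|z_i|=\|z\|,
\end{equation}
where $\sgn0=0$.

\subsection{Far from the equilibrium}

Fix a window $W_{i,n}$ and parametrize it by $s=\tau-\tau(t_{i,n})\in[0,T]$, where $T=2\pi P/a_i$. Let $\rho_n$, $\varphi_j$ and $g$ be the values of $\rho$, $\phi_j$ and $\nabla J_i(\theta)$ at $s=0$. Let $\Delta y(s)$, $\Delta\psi(s)$ and $\Delta\theta(s)$ be the increments of $y_i$, $\psi_i$ and $\theta_i$ from $s=0$, and define
\[
I_n=\frac1T\int_0^T\sin(\varphi_i+a_is)\,\Delta y(s)\,ds .
\]

\begin{lemma}\label{lem:window}
On every window,
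\begin{gather}
|I_n|\le S_{i,n}\le C_P\rho_n(\|g\|+1),\label{eq:w1}\\
\Bigl|I_n-\frac{\rho_nU_i}{2a_i}\,g_i\Bigr|\le\rho_n\Bigl[\Bigl(\frac CP+C_P(\epsilon+\delta)\Bigr)\|g\|+C_P\Bigr],\label{eq:w2}\\
\Bigl|\Delta\theta(T)-\rho_nU_i\int_0^T\sin(\varphi_i+a_is)\,\Delta\psi(s)\,ds\Bigr|\le C_P\rho_n\Bigl(\max_{[0,T]}|\Delta\psi|^2+\delta\Bigr).\label{eq:w3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:slow} and Assumption~\ref{as:lip}, $\|\nabla J_i(\theta)-g\|\le C_P$ on the window, and \eqref{eq:w1} follows. The window meets at most $C$ windows of player $j$, and on each of them $\psi_j$ varies by at most $2\epsilon$. Hence $|\phi_j-\varphi_j-a_js|\le C\epsilon$. Integrating $dy_i/d\tau=\rho\sum_jU_j\,\partial_jJ_i\cos\phi_j$ gives
\[
\Bigl|\Delta y(s)-\rho_n\sum_j\frac{U_jg_j}{a_j}\bigl[\sin(\varphi_j+a_js)-\sin\varphi_j\bigr]\Bigr|\le C_P\rho_n\bigl[(\epsilon+\delta)\|g\|+1\bigr].
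\]
Multiply by $\sin(\varphi_i+a_is)$ and average over $[0,T]$. The constants $\sin\varphi_j$ contribute nothing. The product of sines has average $1/2$ for $j=i$. For $j\neq i$ its average is at most $C/P$ in modulus, because $a_i\pm a_j$ is bounded away from zero. This proves \eqref{eq:w2}.

For \eqref{eq:w3}, write $\Delta\theta(T)=U_i\int_0^T\rho\cos(\varphi_i+a_is-\Delta\psi)\,ds$. Replace $\rho$ by $\rho_n$ using \eqref{eq:slow}, expand the cosine to first order in $\Delta\psi$, and use $\int_0^T\cos(\varphi_i+a_is)\,ds=0$.
\end{proof}

Let $\bar x_i(t)$ be the function that equals $x_i$ at the times $t_{i,n}$ and is affine in $t$ between them. By \eqref{eq:slow},
\begin{equation}\label{eq:xbar}
\|\bar x(t)-x(t)\|\le C_P\,\rho(t).
\end{equation}
Put $t_0=\max_it_{i,1}$, and note that $t_0\le C_P/\omega_0$.

\begin{lemma}\label{lem:far}
There are $P$ and $\epsilon$, depending only on the data, with the following property. For each $r\in(0,1]$ there are $v,\delta_1>0$, depending only on $r$ and the data, such that for $\delta\le\delta_1$,
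\[
\tfrac d{dt}\|\bar x(t)\|\le-v\qquad\text{for almost every $t\ge t_0$ with }\|\bar x(t)\|\ge r/\delta .
\]
\end{lemma}

\begin{proof}
Take $\delta_1\le r$. Let $X=\|\bar x(t)\|=|\bar x_i(t)|\ge r/\delta\ge1$, where $t$ is interior to $W_{i,n}$ and $n\ge1$. Put $\varsigma=-\sgn\bar x_i(t)$. For $l\in\{n-1,n\}$, \eqref{eq:slow} and \eqref{eq:xbar} give $\|x(t_{i,l})-\bar x(t)\|\le C_P$. By Assumptions~\ref{as:lip} and~\ref{as:dom}, the gradient $g$ attached to $W_{i,l}$ satisfies
\[
\varsigma g_i\ge\mu X-C_P,\qquad \|g\|\le CX+C_P .
\]
Choose $c_1>0$, depending only on the data, with $\mu U_j/(2a_j)\ge4c_1$ for all $j$. By \eqref{eq:w2} and $1/X\le\delta/r$,
\[
\varsigma I_l\ge\rho_lX\Bigl[4c_1-\frac CP-C_P\,\epsilon-C_P\,\frac\delta r\Bigr].
\]
Fix $P$ with $C/P\le c_1$, and require $C_P\epsilon\le c_1$ and $C_P\delta_1/r\le c_1$. Then $\varsigma I_l\ge c_1\rho_lX$. Together with \eqref{eq:w1} and $\rho_n\le\rho_{n-1}\le C_P\rho_n$, this yields
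\[
c_1\rho_nX\le S_{i,n-1}\le C_P\rho_nX,\qquad S_{i,n}\le C_P\rho_nX .
\]
By \eqref{eq:kappa}, the number $h=\kappa_{i,n}\rho_nX$ therefore satisfies
\[
h_0:=\min\Bigl\{r\min_j\ell_j,\ \frac{\epsilon^2}{C_P}\Bigr\}\le h\le\frac{\epsilon^2}{c_1}.
\]
In particular $\kappa_{i,n}S_{i,n}\le C_Ph\le\epsilon$ if $\epsilon$ is small. The saturation is then inactive on $W_{i,n}$, so $\Delta\psi=\kappa_{i,n}\Delta y$ and $|\Delta\psi|\le C_Ph$. Now \eqref{eq:w3} gives
\[
\varsigma\,\Delta\theta(T)\ge\rho_nT\bigl[c_1U_ih-C_Ph^2-C_P\delta\bigr].
\]
Let $c_2=c_1\min_jU_j$. Fix $\epsilon$ so that, in addition, $C_P\epsilon^2/c_1\le c_2/4$. None of the conditions on $\epsilon$ involves $r$. Finally, reduce $\delta_1$ so that $C_P\delta_1\le c_2h_0/4$. Then $\varsigma\Delta\theta(T)\ge\rho_nTc_2h_0/2$. The window lasts at most $\rho_nT$ in the time $t$, so $\varsigma\dot{\bar x}_i\ge v:=c_2h_0/2$. The claim follows from \eqref{eq:max}.
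\end{proof}

From now on, $P$ and $\epsilon$ are those of Lemma~\ref{lem:far}.

\subsection{The phases at the equilibrium}

Define the matrix $G(\theta)$ by $G_{ij}=\ell_iU_j\,\partial_jJ_i$, and let $\cos\phi$ be the vector with entries $\cos\phi_j$. If $\lambda=0$ and the limiter is idle, the phases obey $d\phi/d\tau=a-\delta G(\theta)\cos\phi$. We compare this motion with the following vector field on $\T^N=\R^N/2\pi\mathbb Z^N$:
\begin{equation}\label{eq:w}
w(\phi)=\begin{cases}a^\circ-\delta G(\theta^*)\cos\phi&\text{if $a^\circ$ is Diophantine},\\ a^\circ&\text{otherwise}.\end{cases}
\end{equation}
The Nash condition $F(\theta^*)=0$ says that $G(\theta^*)$ has zero diagonal. Hence $w_i$ does not depend on $\phi_i$, and \textit{the flow of $w$ preserves volume}. This is the source of the exact cancellation. Let
\[
f_{ij}(\phi)=\cos\phi_i\cos\phi_j\quad(i\ne j),\qquad f_{ii}(\phi)=\cos^2\phi_i-\tfrac12 .
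\]

\begin{lemma}\label{lem:coh}
There is $\delta_2>0$, depending only on the data, such that for $\delta\le\delta_2$ there are functions $q_{ij}\in C^1(\T^N)$ with
\begin{equation}\label{eq:coh}
w\cdot\nabla q_{ij}=f_{ij},\qquad |q_{ij}|+\|\nabla q_{ij}\|\le C .
\end{equation}
\end{lemma}

\begin{proof}
If $w=a^\circ$, take
\[
q_{ii}=\frac{\sin2\phi_i}{4a_i^\circ},\qquad
q_{ij}=\frac{\sin(\phi_i+\phi_j)}{2(a^\circ_i+a^\circ_j)}+\frac{\sin(\phi_i-\phi_j)}{2(a^\circ_i-a^\circ_j)}\quad(i\neq j).
\]
Now let $a^\circ$ be Diophantine. For small $\delta$, Theorem~A in the Appendix applies to $f=w-a^\circ$. It gives $\xi\in\R^N$ and an analytic diffeomorphism $\Phi$ of $\T^N$ with
\begin{equation}\label{eq:conj}
D\Phi\,a^\circ=(w+\xi)\circ\Phi,\qquad |\Phi-\mathrm{id}|_{1/2}\le C\delta .
\end{equation}
After reducing $\delta_2$, we have $\|D\Phi-I\|\le1/2$ on $\T^N$.

The field $w+\xi$ is divergence-free, so its flow preserves Lebesgue measure. By \eqref{eq:conj}, the linear flow with velocity $a^\circ$ then preserves the density $\det D\Phi$. The orbits of this flow are dense, so $\det D\Phi$ is constant, and hence equal to one. Thus composition with $\Phi$ preserves means over $\T^N$. Take the mean of the identity in \eqref{eq:conj}. The left side has mean $a^\circ$, because $\Phi-\mathrm{id}$ is periodic. The right side has mean $a^\circ+\xi$. Therefore $\xi=0$.

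Each $f_{ij}$ has mean zero, and so does $f_{ij}\circ\Phi$. The latter function is analytic and bounded by $C$ on the strip $\|\operatorname{Im}\chi\|<1/2$. Its Fourier coefficients thus satisfy $b_0=0$ and $|b_\nn|\le C\ee^{-|\nn|_1/2}$. By \eqref{eq:dio}, the real function
\[
Q_{ij}(\chi)=\sum_{\nn\ne0}\frac{b_\nn}{\ii\,\nn\cdot a^\circ}\,\ee^{\ii\,\nn\cdot\chi}
\]
has $C^1$ norm at most $C$, and it solves $a^\circ\cdot\nabla Q_{ij}=f_{ij}\circ\Phi$. Then $q_{ij}=Q_{ij}\circ\Phi^{-1}$ satisfies \eqref{eq:coh}.
\end{proof}

\subsection{Near the equilibrium}

We remove the oscillations from the error by setting
\begin{equation}\label{eq:z}
z_i=x_i-\frac{\rho U_i}{a_i}\Bigl[\sin\phi_i+\delta\sum_jG_{ij}(\theta)\,q_{ij}(\phi)\Bigr].
\end{equation}
This is a locally Lipschitz function of $t$. Let $d_i=\ell_iU_i^2/(2a_i^\circ)$. Under \eqref{eq:tuning} with $a=a^\circ$, we have $\delta d_i=\alpha_ik_i/2$, so $\dot z_i=\delta d_i\,\partial_iJ_i(\theta^*+z)$ is the Lie-bracket system of \cite{ROKB}.

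\begin{lemma}\label{lem:near}
There is $r_0\in(0,1]$, depending only on the data, such that the following holds for $r\le r_0$ and $\delta\le\min\{r,\delta_2\}$. On any time interval on which $\|x\|\le2r/\delta$, the limiter is idle, $\|z-x\|\le C\rho$, and almost everywhere
\begin{gather}
\|\rho\dot\phi-a\|\le C_P\,r,\label{eq:n1}\\
\bigl|\dot z_i-\delta d_i\,\partial_iJ_i(\theta^*+z)\bigr|\le C_P\,\delta\,\bigl(r\|z\|+\rho+\sigma\bigr).\label{eq:n2}
\end{gather}
\end{lemma}

\begin{proof}
Let $t\in W_{i,n}$ with $\|x(t)\|\le2r/\delta$. By \eqref{eq:slow}, \eqref{eq:w1} and $r/\delta\ge1$, both $S_{i,n-1}$ and $S_{i,n}$ are at most $C_P\rho_nr/\delta$. Their products with the nominal gain $\delta\ell_i/\rho_n$ are at most $C_Pr$, which does not exceed $\epsilon^2\le\epsilon$ if $r_0$ is small. So the limiter is idle.

Next,
\begin{equation}\label{eq:G}
\|G(\theta)\|\le C(1+\|x\|),\qquad \delta\|G(\theta)\|\le Cr,\qquad \bigl\|\tfrac d{dt}G(\theta)\bigr\|\le C\ \text{ a.e.},
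\end{equation}
which gives $\|z-x\|\le C\rho$. Differentiating \eqref{eq:psi} yields $\rho\dot\psi_i=\delta(\rho/\rho_n)(G\cos\phi)_i$. Hence, by \eqref{eq:slow} and \eqref{eq:G},
\begin{equation}\label{eq:phidot}
\rho\dot\phi=a-\delta G(\theta)\cos\phi+\zeta,\qquad\|\zeta\|\le C_P\,\delta\rho .
\end{equation}
This proves \eqref{eq:n1}. Since $\|G(\theta)-G(\theta^*)\|\le C\|x\|$, it also shows that, in both cases of \eqref{eq:sigma} and \eqref{eq:w},
\begin{equation}\label{eq:mis}
\|\rho\dot\phi-w(\phi)\|\le C_P\,(\delta\|x\|+\sigma+\delta\rho).
\end{equation}

By \eqref{eq:law} and \eqref{eq:phidot},
\[
\dot x_i-\frac{\rho U_i}{a_i}\,\frac d{dt}\sin\phi_i=\frac{\delta U_i}{a_i}\sum_jG_{ij}\cos\phi_i\cos\phi_j-\frac{U_i}{a_i}\,\zeta_i\cos\phi_i .
\]
Differentiating \eqref{eq:z} and using this identity, \eqref{eq:coh} and $\dot\rho=-\lambda\rho$, we obtain
\begin{align*}
\dot z_i={}&\frac{\delta U_i}{2a_i}G_{ii}(\theta)-\frac{\delta U_i}{a_i}\sum_jG_{ij}\,\nabla q_{ij}\cdot\bigl(\rho\dot\phi-w(\phi)\bigr)\\
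&-\frac{\delta\rho U_i}{a_i}\sum_j\dot G_{ij}\,q_{ij}-\frac{U_i}{a_i}\,\zeta_i\cos\phi_i+\lambda(x_i-z_i).
\end{align*}
The second line is at most $C_P\delta\rho$ in modulus. By \eqref{eq:G} and \eqref{eq:mis}, the second term of the first line is at most
\[
C_P\,\delta(1+\|x\|)(\delta\|x\|+\sigma+\delta\rho)\le C_P\,\delta\,(r\|x\|+\sigma+\rho)
\]
in modulus, where we used $\delta\|x\|\le2r$ and $\sigma\le\delta\le r$. The first term differs from $\delta d_i\,\partial_iJ_i(\theta)$ by at most $C\delta^2\|x\|$, because $\|a-a^\circ\|\le\delta$ and $|\partial_iJ_i(\theta)|\le C\|x\|$. Replacing $x$ by $z$ in these expressions costs at most $C_P\delta\rho$. This proves \eqref{eq:n2}.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

\begin{theorem}\label{thm:main}
Let the game satisfy Assumptions~\ref{as:lip} and~\ref{as:dom}. Fix $U_i,\ell_i>0$ and a vector $a^\circ$ with distinct positive entries. There are $P\in\mathbb N$ and $\epsilon,\delta^*,r,m,M>0$, depending only on these data, with the following property. Let
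\[
0<\delta\le\delta^*,\qquad \omega_0\ge1,\qquad 0\le\lambda\le m\delta/2,
\]
let $a$ satisfy Assumption~\ref{as:freq}, and let $\sigma$ be given by \eqref{eq:sigma}. Then every solution of \eqref{eq:law}--\eqref{eq:kappa}, with arbitrary $\theta(0),\psi(0)\in\R^N$, has the properties below.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The limiter is idle after a finite time, and for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\theta(t)-\theta^*\|\le B(t)+M\Bigl(\frac{\ee^{-\lambda t}}{\omega_0}+\sigma\Bigr),
\end{equation}
where $\dot B=-m\min\{r,\delta B\}$ and $B(0)=\|\theta(0)-\theta^*\|+M/\omega_0$.
\item If $\|\theta(0)-\theta^*\|\le r/\delta$, the limiter is always idle, and \eqref{eq:main} holds with $B(t)$ replaced by $\ee^{-m\delta t}\|\theta(0)-\theta^*\|$.
\item If $\lambda=0$, then $\limsup_{t\to\infty}|\theta_i(t)-\theta_i^*|\ge 2U_i/(3a_i\omega_0)$ for every $i$.
\end{enumerate}
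In particular, suppose that $a=a^\circ$ is Diophantine, so that $\sigma=0$. For $\lambda=0$ the ultimate error has the exact order $1/\omega_0$. For $\lambda>0$ every solution converges to $\theta^*$, and $\|\theta(t)-\theta^*\|=\mathcal O(\ee^{-\lambda t})$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Take $P$ and $\epsilon$ from Lemma~\ref{lem:far}, and let $d=\min_id_i$. Choose $r\le r_0$ so that the constants in \eqref{eq:n1} and \eqref{eq:n2} satisfy
\[
C_P\,r\le\min\Bigl\{\frac{\mu d}2,\ \frac14\min_ia_i^\circ\Bigr\}.
\]
Take $v$ and $\delta_1$ from Lemma~\ref{lem:far} for this $r$, and set
\[
m=\min\{1,\ \mu d/2,\ v/r\},\qquad R=r/\delta .
\]
Then $\lambda\le\delta$, as required in Section~\ref{sec:approx}. Let $\delta^*\le\min\{r,\delta_1,\delta_2\}$. By reducing $\delta^*$ further, we can make $R$ exceed any given constant that depends only on the data.

\textit{Step 1: exponential decay.} Suppose that $\|x(t_1)\|\le3R/2$ for some $t_1\ge0$. For as long as $\|x\|\le2R$, we obtain from \eqref{eq:max}, \eqref{eq:n2} and \eqref{eq:dom} that, almost everywhere,
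\[
\tfrac d{dt}\|z\|\le-\delta\mu d\|z\|+C_P\delta(r\|z\|+\rho+\sigma)\le-m\delta\|z\|+C_P\delta(\rho+\sigma).
\]
Since $\rho(s)=\rho(t)\ee^{\lambda(t-s)}$ and $\lambda\le m\delta/2$,
\[
\ee^{-m\delta(t-t_1)}\rho(t_1)\le\rho(t),\qquad
\delta\int_{t_1}^t\ee^{-m\delta(t-s)}\bigl(\rho(s)+\sigma\bigr)ds\le\frac2m\bigl(\rho(t)+\sigma\bigr).
\]
Integrating the differential inequality and using $\|z-x\|\le C\rho$ at both ends gives
\begin{equation}\label{eq:step1}
\|x(t)\|\le\ee^{-m\delta(t-t_1)}\|x(t_1)\|+C_1\bigl(\rho(t)+\sigma\bigr),
\end{equation}
where $C_1$ depends only on the data. Reduce $\delta^*$ so that $R>4C_1$. The right side of \eqref{eq:step1} is then at most $3R/2+2C_1<2R$, so $\|x\|$ never reaches $2R$. Hence \eqref{eq:step1} holds, and the limiter is idle, for all $t\ge t_1$. Taking $t_1=0$ and $M\ge C_1$ proves (b).

\textit{Step 2: approach from an arbitrary initial condition.} Recall that $t_0\le C_P/\omega_0$. On $[0,t_0]$, the rate bounds and \eqref{eq:xbar} give $\|\bar x(t)\|\le\|x(0)\|+C_P/\omega_0$, while $B(t)\ge B(0)-mrt_0$. So $\|\bar x\|\le B$ on $[0,t_0]$ if $M$ is large enough.

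Let $t_1$ be the first time $t\ge t_0$ at which $\|\bar x(t)\|\le R$. By Lemma~\ref{lem:far}, $t_1$ is finite, and
\[
\tfrac d{dt}\|\bar x\|\le-v\le-mr\le\dot B\qquad\text{almost everywhere on }[t_0,t_1].
\]
Thus $\|\bar x\|\le B$ on $[0,t_1]$, and \eqref{eq:main} holds on this interval by \eqref{eq:xbar}. Moreover, $\|x(t_1)\|\le R+C_P\le3R/2$ for small $\delta^*$, so Step~1 applies from $t_1$. We have $\|x(t_1)\|\le B(t_1)+C_P\rho(t_1)$, and $\dot B\ge-m\delta B$ implies $\ee^{-m\delta(t-t_1)}B(t_1)\le B(t)$. Therefore \eqref{eq:step1} gives \eqref{eq:main} for $t\ge t_1$, provided that $M\ge C_1+C_P$. This proves (a).

\textit{Step 3: the lower bound.} Let $\lambda=0$. For $t\ge t_1$, \eqref{eq:n1} and the choice of $r$ give $a_i\omega_0/2\le\dot\phi_i\le3a_i\omega_0/2$. So $\phi_i$ crosses the interval $[-\pi/2,\pi/2]$, modulo $2\pi$, infinitely often. During each crossing $\theta_i$ increases by
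\[
\int_{-\pi/2}^{\pi/2}\frac{U_i\cos\phi_i}{\dot\phi_i}\,d\phi_i\ge\frac{4U_i}{3a_i\omega_0}.
\]
At one end of the crossing, $|x_i|$ is at least half of this amount. This proves (c). The last assertions follow from (a) and (c), since $B$ eventually decays at the rate $m\delta\ge2\lambda$.
\end{proof}

The function $B$ decreases at the constant speed $mr$ while it exceeds $r/\delta$, and exponentially afterwards. A linear phase is unavoidable, because any law with $|\dot\theta_i|\le U_i$ satisfies $\|x(t)\|\ge\|x(0)\|-t\max_iU_i$.

The order $1/\omega_0$ does not require irrational frequencies to be generated exactly. If $a^\circ$ is Diophantine, $\lambda=0$ and $\omega_0\ge1/\delta$, the integer frequencies $a_i\omega_0=\lfloor a_i^\circ\omega_0\rfloor$ give $\sigma\le1/\omega_0$. Our exact convergence statement does require exact ratios and a common schedule $\omega(t)$, and the frequencies and gains are then unbounded.

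We now return to the law without a limiter.

\begin{corollary}\label{cor:old}
Let Assumptions~\ref{as:lip} and~\ref{as:dom} hold, and consider \eqref{eq:old} with distinct positive real numbers $a_i$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $\alpha_i,k_i>0$. There are $r,m,M>0$ such that, for all sufficiently large $\Omega$ and all $\|\theta(0)-\theta^*\|\le r\sqrt\Omega$,
\[
\|\theta(t)-\theta^*\|\le\ee^{-mt}\|\theta(0)-\theta^*\|+2M/\sqrt\Omega,\qquad t\ge0 .
\]
\item Let $a$ be Diophantine, fix $U_i,\ell_i>0$, and use the tuning \eqref{eq:tuning}. There are $\delta^*,r,m,M>0$ such that, for all $\delta\le\delta^*$, all $\Omega\ge1$ and all $\|\theta(0)-\theta^*\|\le r/\delta$,
\[
\|\theta(t)-\theta^*\|\le\ee^{-m\delta t}\|\theta(0)-\theta^*\|+M/\Omega,\qquad|\dot\theta_i(t)|\le U_i,\qquad t\ge0 .
\]
\end{enumerate}
In both cases these solutions satisfy $\limsup_{t\to\infty}|\theta_i(t)-\theta^*_i|\ge\frac23\sqrt{\alpha_i/\omega_i}$, so the orders $\Omega^{-1/2}$ and $\Omega^{-1}$ are exact.
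\end{corollary}

\begin{proof}
Apply parts (b) and (c) of Theorem~\ref{thm:main} with $a^\circ=a$, $\lambda=0$ and $\psi_i(0)=k_iy_i(0)$. For (b), take $\omega_0=\Omega$. For (a), first pass to the time $t'=\sqrt\Omega\,t$, in which
\[
d\theta_i/dt'=\sqrt{\alpha_ia_i}\,\cos\bigl(a_i\sqrt\Omega\,t'-k_iJ_i(\theta)\bigr).
\]
Then take $U_i=\sqrt{\alpha_ia_i}$, $\ell_i=k_i$ and $\omega_0=1/\delta=\sqrt\Omega$, and use $\sigma\le\delta$.
\end{proof}

Part (a) contains the main theorem of \cite{ROKB}, with the residual understood as a quantity that vanishes as $\Omega\to\infty$.

\begin{remark}
Lemmas~\ref{lem:coh} and~\ref{lem:near} hold for any fixed $P$ and $\epsilon$, and they use Assumption~\ref{as:dom} only through $F(\theta^*)=0$. Let $D=\operatorname{diag}(d_i)$. Suppose, in place of Assumption~\ref{as:dom}, that $x^\top QDF(\theta^*+x)\le-\mu\,x^\top Qx$ for all $x$ and some $Q=Q^\top>0$. Step~1 then applies with the norm $(z^\top Qz)^{1/2}$. So Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:old} remain valid, with a smaller $r$ and a constant factor before the exponential. This covers games with $-F$ strongly monotone, for which $Q=D^{-1}$, and quadratic games whose Lie-bracket system is Hurwitz. We do not claim the global estimate for these classes.
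\end{remark}

\section{Duopoly Examples}\label{sec:ex}

Both games in this section are quadratic, with $F(\theta)=-\theta$ and $\theta^*=0$. They satisfy the assumptions of \cite{ROKB} as well as ours.

\subsection{Without the limiter, no tuning is global}

Far from the equilibrium, the phases in \eqref{eq:old} can lock. Each $J_i$ then grows at the average rate $\omega_i/k_i$, and the players move away together.

\begin{proposition}\label{prop:div}
Let $J_1=\theta_2^2-\theta_1^2/2$ and $J_2=\theta_1^2-\theta_2^2/2$. For every choice of $\alpha_i,k_i,\omega_i>0$, the law \eqref{eq:old} has a solution with $\theta_1(t),\theta_2(t)\to\infty$. Its initial condition has norm $\mathcal O(\sqrt\Omega)$ for the tuning of Corollary~\ref{cor:old}\textup{(a)}, and $\mathcal O(1/\delta)$ for that of Corollary~\ref{cor:old}\textup{(b)}.
\end{proposition}

\begin{proof}
Write $U_i=\sqrt{\alpha_i\omega_i}$ and $\phi_i=\omega_it-k_iJ_i$, and let $j$ denote the opponent of $i$. Set
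\[
p_i=\frac13\Bigl(\frac{\omega_i}{k_i}+\frac{2\omega_j}{k_j}\Bigr),\qquad\eta=\frac14\min_ip_i,\qquad
\Theta=\max_i\max\Bigl\{\frac{4p_i}{U_i},\ \frac{3U_i}{k_i\eta},\ \sqrt{\frac{4\pi}{k_i}}\Bigr\}.
\]
Let $u_i=\theta_i^2/2$ and $e_i=\dot u_i-p_i=U_i\theta_i\cos\phi_i-p_i$. Since $J_i=2u_j-u_i$ and $2p_j-p_i=\omega_i/k_i$, we have $\dot\phi_i=-k_i(2e_j-e_i)$. Hence
\begin{equation}\label{eq:e}
\dot e_i=U_i^2\cos^2\phi_i+k_iU_i\theta_i\sin\phi_i\,(2e_j-e_i).
\end{equation}

We first construct initial conditions, depending continuously on $s\in[-\eta,\eta]$, with
\begin{equation}\label{eq:init}
\Theta\le\theta_i(0)\le2\Theta,\qquad\sin\phi_i(0)>0,\qquad e(0)=(s,s).
\end{equation}
At $t=0$ we have $\phi=\Lambda u$, where $(\Lambda u)_i=k_i(u_i-2u_j)$. With $\underline k=\min_ik_i$, one has $\|\Lambda^{-1}\|\le1/\underline k$. Choose $u^0$ within distance $\pi/\underline k$ of $(\Theta^2,\Theta^2)$ such that $\Lambda u^0\in2\pi\mathbb Z^2$, and consider the map
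\[
u\longmapsto u^0+\Lambda^{-1}\Bigl(\arccos\frac{p_i+s}{U_i\sqrt{2u_i}}\Bigr)_{i=1,2}\qquad\text{on }[\Theta^2/2,\,2\Theta^2]^2 .
\]
The arguments of $\arccos$ lie in $(0,1/2)$. The map sends the square into itself, since $2\pi/\underline k\le\Theta^2/2$, and its Lipschitz constant is at most $1/(\underline k\Theta^2)<1$. Its fixed point depends continuously on $s$ and yields \eqref{eq:init}.

For as long as $\|e\|\le3\eta$, we have $\eta\le\dot u_i\le2p_i$. Thus $\theta_i\ge\Theta$ and $0<\cos\phi_i\le1/2$, and by continuity $\sin\phi_i>1/2$. It follows that $k_iU_i\theta_i\eta\sin\phi_i>U_i^2$. By \eqref{eq:e}, during this time,
\begin{equation}\label{eq:sign}
\dot e_i\text{ has the sign of }2e_j-e_i\text{ whenever }|2e_j-e_i|\ge\eta .
\end{equation}

We conclude by a shooting argument of Wa\.zewski type. Let $E_+=\{\min_ie_i\ge\eta\}$ and $E_-=\{\max_ie_i\le-\eta\}$. Up to and including the first time at which $e$ meets $E_+\cup E_-$, we have $\|e\|<3\eta$. Indeed, suppose that $\|e\|$ first reaches $3\eta$ during this period, with $e_i=3\eta$. Then $e_j\le\eta$, so $\dot e_i<0$ by \eqref{eq:sign}, which is impossible. The case $e_i=-3\eta$ is symmetric.

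If $e$ meets $E_+$ first, then by \eqref{eq:sign} every coordinate equal to $\eta$ has a positive derivative at that time. So $e$ enters the interior of $E_+$ at once, and the same holds for $E_-$. By continuous dependence, the set of $s$ for which $E_+$ is met first and the set for which $E_-$ is met first are relatively open in $[-\eta,\eta]$. They are disjoint, and they contain $\eta$ and $-\eta$, respectively. Hence some $s$ belongs to neither. The corresponding solution has $\|e\|<3\eta$, and so $\dot u_i\ge\eta$, for all $t\ge0$. The bounds on $\|\theta(0)\|\le2\Theta$ follow by substituting the two tunings into the definition of $\Theta$.
\end{proof}

Thus the radii in Corollary~\ref{cor:old} have the best order that is valid for the whole class of games.

\subsection{Resonant frequencies leave a bias}

The next example shows that the value $\sigma=\delta$ in \eqref{eq:sigma} cannot be improved in general, and that Corollary~\ref{cor:old}(b) fails for some of the rational ratios allowed in \cite{ROKB}.

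\begin{proposition}\label{prop:res}
Let $J_1=\theta_2-\theta_1^2/2$ and $J_2=-\theta_2^2/2$. Consider \eqref{eq:old} with $a=(2,1)$ and the tuning \eqref{eq:tuning}, where $U_i=\ell_i=1$. For every sufficiently small $\delta$ and all $\Omega$ large enough in terms of $\delta$, there is a periodic solution with $\|\theta(t)\|\le C\delta$ and $\theta_1(t)\ge\delta/400$ for all $t$.
\end{proposition}

\begin{proof}
With $\tau=\Omega t$, $\rho=1/\Omega\le\delta$ and $k=\delta/\rho$, the closed loop reads
\[
\frac{d\theta_1}{d\tau}=\rho\cos\bigl(2\tau-k\theta_2+k\theta_1^2/2\bigr),\qquad
\frac{d\theta_2}{d\tau}=\rho\cos\bigl(\tau+k\theta_2^2/2\bigr).
\]
By Theorem~\ref{thm:main}(b), the solution starting at the origin has $|\theta_2|\le2M\delta$. The period map of the scalar second equation is increasing, so its iterates at $0$ converge monotonically to a fixed point. This gives a $2\pi$-periodic solution $\theta_2$ with $|\theta_2|\le2M\delta$, which we now fix.

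Over one period, $k\theta_2^2/2$ varies by $\mathcal O(\delta^2)$, uniformly in $\rho$. Hence there are constants $\beta_0,\beta_1$ with
\[
k\theta_2(\tau)=\beta_0+\delta\sin(\tau+\beta_1)+\mathcal O(\delta^3),\qquad0\le\tau\le2\pi .
\]
Expanding the exponential to second order in $\delta$, we find that
\[
Z=\frac1{2\pi}\int_0^{2\pi}\ee^{\ii(2\tau-k\theta_2(\tau))}d\tau
\quad\text{satisfies}\quad|Z|=\frac{\delta^2}8+\mathcal O(\delta^3)\ge\frac{\delta^2}{10}.
\]
Let $c=1/200$, let $2\pi\rho\le c\delta/2$, and take $\theta_1(0)=\xi\in[c\delta,2c\delta]$. On $[0,2\pi]$ we have $c\delta/2\le\theta_1\le3c\delta$, so $k\theta_1^2/2$ varies by at most $6\pi c\delta^2$. Therefore
\[
\Bigl|\frac{\theta_1(2\pi)-\xi}{2\pi\rho}-\operatorname{Re}\bigl(\ee^{\ii k\xi^2/2}Z\bigr)\Bigr|\le6\pi c\,\delta^2<\frac{\delta^2}{10}.
\]
As $\xi$ ranges over $[c\delta,2c\delta]$, the angle $k\xi^2/2$ covers an interval of length $\frac32c^2\delta^3\Omega$, which exceeds $2\pi$ for large $\Omega$. So $\theta_1(2\pi)-\xi$ takes both signs and vanishes for some $\xi$. The corresponding solution is periodic and has the stated bounds.
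\end{proof}

\section{Conclusion}\label{sec:conc}

In diagonally dominant games with Lipschitz payoff gradients, bounded extremum seeking can be made global and arbitrarily accurate under fixed limits on the update rates, without slowing the convergence. A limiter prevents the phase locking that can otherwise drive the players to infinity. Diophantine frequency ratios remove the bias caused by the probing of the other players, because the phase dynamics at a Nash equilibrium preserves volume. The remaining residual has the order of the probing amplitude, and it disappears when the frequencies and gains grow exponentially at a small common rate.

The admissible parameters depend on the game, and we have not optimized the constants. Measurement noise is not treated, and it would be amplified by gains proportional to the frequency. Whether the global estimate extends to all strongly monotone games is left open.

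\section*{Appendix}

\subsection*{Perturbations of Constant Vector Fields on the Torus}

For a real-analytic map $f=\sum_\nn f_\nn\ee^{\ii\,\nn\cdot\phi}$ from $\T^N$ to $\R^N$, put $|f|_s=\sum_\nn\|f_\nn\|\ee^{s|\nn|_1}$. The following result goes back to Arnold and Moser \cite{Moser}. It is the KAM Theorem of \cite[Section~1]{Poschel}, specialized to one Diophantine frequency vector and to a perturbation that does not depend on parameters.

\begin{kam}
Let $a^\circ$ satisfy \eqref{eq:dio}. There are $\eta_0,K>0$, depending only on $\gamma$ and $\nu$, with the following property. For every real-analytic $f:\T^N\to\R^N$ with $|f|_1<\eta_0$, there are $\xi\in\R^N$ and a real-analytic diffeomorphism $\Phi$ of $\T^N$, with $\Phi-\mathrm{id}$ periodic, such that
\[
D\Phi\,a^\circ=(a^\circ+\xi+f)\circ\Phi,\qquad|\Phi-\mathrm{id}|_{1/2}\le K|f|_1 .
\]
\end{kam}

\end{document}
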